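# Heavy-tailed Linear Bandits Have a Phase Transition at Moment 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

For stochastic linear bandits whose rewards have only a bounded $(1+\epsilon)$-th moment, the known upper and lower regret bounds differ by a power of the dimension $d$ for every $\epsilon\in(0,1)$. We close this gap in the model where each arm has a fixed reward distribution. Up to logarithmic factors and the trivial bound $T$, the minimax regret over arbitrary action sets is $d^{\frac{1+2\epsilon}{2+2\epsilon}}T^{\frac1{1+\epsilon}}$ for $\epsilon\le 1/2$ and $d^{\frac{2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$ for $\epsilon\ge 1/2$. In this model, a conjecture of Tajdini, Scarlett and Jamieson therefore holds exactly when $\epsilon\ge1/2$. We also determine the minimax regret with $n$ arms, once $n$ exceeds a fixed polynomial in $d$. Our algorithm adapts its sampling distribution until the bias of a robust mean estimator is almost uncorrelated with the features.

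## 1 Introduction

With light-tailed noise, the minimax regret of stochastic linear bandits is known up to logarithmic factors. It is $d\sqrt T$ over arbitrary action sets in $\mathbb R^d$, and $\sqrt{dT\log n}$ is achievable with $n$ arms (Dani et al., 2008; Lattimore and Szepesvári, 2020). Both rates are attained by phased elimination with a sampling distribution that depends only on the active arms.

Less is known when the variance can be infinite. The standard assumption is then a bounded $(1+\epsilon)$-th moment (Bubeck et al., 2013). Medina and Yang (2016) studied linear bandits under this assumption, and Shao et al. (2018) obtained the optimal horizon dependence $T^{1/(1+\epsilon)}$. The dependence on $d$ has remained open.

**Table 1.** Coefficients of $T^{1/(1+\epsilon)}$ in regret bounds, up to logarithmic factors. Here $k=\log n$. Our finite-arm lower bounds require $n\ge d^{C}$ for a constant $C=C(\epsilon)$.

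| Result | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Shao et al. (2018) | any set | $d$ | – |
| Tajdini et al. (2025) | any set | $d^{\frac{1+3\epsilon}{2+2\epsilon}}$ | $d^{\frac{2\epsilon}{1+\epsilon}}$ |
| **Theorems 1, 2** | any set, $\epsilon\le\frac12$ | $d^{\frac{1+2\epsilon}{2+2\epsilon}}$ | matching |
| **Theorems 1, 2** | any set, $\epsilon\ge\frac12$ | $d^{\frac{2\epsilon}{1+\epsilon}}$ | matching |
| Xue et al. (2020) | $n$ arms | $\sqrt{dk}$ | $d^{\frac{\epsilon}{1+\epsilon}}$ |
| Tajdini et al. (2025) | $n$ arms | $\sqrt d\,k^{\frac{\epsilon}{1+\epsilon}}$ | $(dk)^{\frac{\epsilon}{1+\epsilon}}$ |
| **Theorems 1, 2** | $k\le\sqrt d$ | $\sqrt d\,k^{\frac{\epsilon}{1+\epsilon}}$ | matching |
| **Theorems 1, 2** | $\sqrt d\le k\le d$, $\epsilon\le\frac12$ | $d^{\frac{1+2\epsilon}{2+2\epsilon}}$ | matching |
| **Theorems 1, 2** | $\sqrt d\le k\le d$, $\epsilon\ge\frac12$ | $d^{\frac1{1+\epsilon}}k^{\frac{2\epsilon-1}{1+\epsilon}}$ | matching |

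The closest work is that of Tajdini et al. (2025). They observed that the lower bound of Shao et al. uses a noise moment of order $d$, so it does not apply when the moment is bounded by a constant. They proved the bounds in Table 1 and conjectured that their lower bound $d^{2\epsilon/(1+\epsilon)}$ is the correct dependence for general action sets.

The obstacle to a better upper bound is bias. Estimating one mean to accuracy $\tau$ takes about $\tau^{-(1+\epsilon)/\epsilon}$ pulls, and the estimate may be biased by $\tau$. Linear extrapolation can amplify this bias by $\sqrt d$, as in misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020). The best previous bound corresponds to collecting all data at an accuracy $\sqrt d$ times finer than the target.

### 1.1 Our contributions

We show that only a small amount of such expensive data is needed. We use it to find a sampling distribution under which the bias of a cheaper estimator is harmless, and then repeat with still cheaper estimators. This works on every action set. It improves the general upper bound by a factor $d^{\min\{\epsilon,1-\epsilon\}/(2+2\epsilon)}$. For example, at $\epsilon=1/2$ the dependence drops from $d^{5/6}$ to $d^{2/3}$.

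We prove a matching lower bound. It refutes the conjectured rate for all $\epsilon<1/2$. It also shows that the finite-arm upper bound of Tajdini et al. is optimal for $d^C\le n\le e^{\sqrt d}$, whereas our algorithm improves on that bound for larger sets.

The results are information-theoretic: we do not give a polynomial-time implementation. Further related work is discussed in Appendix A.2.

## 2 Preliminary

**Notations.** Fix $\epsilon\in(0,1]$ and put $p=1+\epsilon$ and $q=(1+\epsilon)/\epsilon\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a subspace $W$, $\Pi_W$ is the orthogonal projection and $\gamma_W$ is the standard Gaussian measure. We abbreviate $\nu(H)=\int H\,d\nu$ and $\tau_j=2^{-j}$. Constants $c,C$ depend only on $\epsilon$, and $\widetilde O$ hides factors polylogarithmic in $d$, $T$ and the inverse accuracy.

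The learner is given a compact action set $\mathcal A\subset\mathbb R^d$ with $n\in[2,\infty]$ arms. In each of $T$ rounds it pulls an arm $x_t$ and observes a reward.

**Assumption 1.** There is an unknown $\theta\in\mathbb R^d$, and each arm $x$ has a fixed, unknown reward distribution. Pulling $x$ returns an independent sample $Y$ from this distribution, with
$$\mathbb EY=\theta^\top x\in[-1,1],\qquad \mathbb E|Y-\theta^\top x|^{p}\le1 .$$

The noise distribution may depend arbitrarily on the arm, as it does in the lower bounds of Tajdini et al. (2025). The regret is
$$R_T=\mathbb E\sum_{t\le T}\Big(\max_{x\in\mathcal A}\theta^\top x-\theta^\top x_t\Big).$$

**Definition 1 (Complexity).** For $k\in(0,\infty]$, let
$$\Gamma(d,k)=\begin{cases}k\,d^{q/2},&k\le\sqrt d,\\[2pt] d^{(q+1)/2}\big(\min\{k,d\}/\sqrt d\big)^{\max\{3-q,\,0\}},&k>\sqrt d.\end{cases}$$

Our entries in Table 1 are the values of $\Gamma(d,\log n)^{1/q}$. The function $\Gamma$ is nondecreasing in $k$, and $\Gamma(d,bk)\le b\,\Gamma(d,k)$ for $b\ge1$.

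## 3 Bandits with General Action Sets

### 3.1 Lower Bound

**Theorem 1.** There are $c,C>0$ such that, for all $d\ge C$ and $n\ge d^C$, some set of at most $n$ vectors in the unit ball of $\mathbb R^d$ has the following property. For every $T$ and every algorithm, there is an instance satisfying Assumption 1 with $|\theta|\le1$ and
$$R_T\ge c\min\Big\{T,\ \frac{\Gamma(d,\log n)^{1/q}\,T^{1/p}}{\sqrt{\log d}}\Big\}.$$

The proof is in Appendix B.1. The arms are $e^k$ random vectors, and $\theta$ is parallel to one of them. Most arms have tiny means, which can be hidden in very rare reward events. An arm with a larger mean would be much cheaper to measure. The main step is to show that the learner cannot find any such arm before it has gathered order $k$ bits of information about $\theta$.

### 3.2 Upper Bound

We reduce regret minimization to estimating all means to accuracy $\Delta$. The core routine reduces this task on a set of size $e^k$ to the same task on a subset of size $e^{k/2}$.

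We may treat $-x$ as an arm by pulling $x$ and negating the reward. Fix a finite symmetric set $X$ of arms, an accuracy $\Delta\in(0,1]$, and a number $k$ with
$$\max\{4,\log|X|\}\le k\le 4d\log(5/\Delta).\tag{1}$$
For a sufficiently large constant $C_0$, set
$$\ell=\Big\lceil C_0\log\frac{dk}{\Delta}\Big\rceil,\qquad \beta=\ell^{-6},\qquad \rho=\frac{k}{\beta d},\qquad r=\frac{d\ell^8}{\sqrt k},\qquad a=\frac{\Delta}{r\ell^2}.$$
Let $J$ be the least integer with $16\tau_J\sqrt\rho\le a$. Since $a/\sqrt\rho=\Delta/(\sqrt d\,\ell^{13})$, we have $J\le\ell$, and $\tau_J$ is $\Delta/\sqrt d$ up to logarithmic factors. Also $k\le d\ell$ and $a\le1$.

**Surrogate rewards.** We first replace the rewards by observations whose magnitude does not depend on the arm.

**Lemma 1.** For each *depth* $1\le j\le J$, there is a procedure that takes an arm $x$ and returns $Z\ge0$ and $\xi\in\{\pm1\}$, using at most $CJ^2\tau_j^{2-q}$ pulls in expectation. The law of $Z$ is finitely supported and does not depend on $x$, with $Z\le3/\tau_j$ and $\mathbb EZ^2=9j$. The mean $g_j(x)=\mathbb E[Z\xi]$ is a fixed function of $x$, and
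$$h_j(x):=g_j(x)-\theta^\top x\quad\text{satisfies}\quad |h_j(x)|\le2\tau_j .$$

**Probes and designs.** The algorithm works on one subspace $U$ at a time. Let $m=\dim U\ge1$.

**Definition 2.** A *probe* is a joint law of a standard Gaussian vector $G$ and an arm $x\in X$ with mutual information $I(G;x)\le\rho m$ and with $\mathbb P(x\mid G)\ge e^{-4k}$ everywhere. A *design* on a subspace $W\subseteq U$ is a finite list of pairs, each consisting of a probe and a linear map $A$ into $W$ with $\|A\|\le2$. Its *reading* and *bias* at depth $j$ are
$$v_j=\mathbb E\big[AG\,g_j(x)\big],\qquad e_j=v_j-\Pi_W\theta,$$
where the pair is drawn uniformly from the list.

Readings at small depth are cheap to estimate. We therefore look for a design whose bias at a small depth is small.

> **Algorithm 1 (Estimation at one scale)**
>
> 1. Adopt the coordinates of Lemma 2. Take a maximal $r$-separated subset of $X$ and let $X'$ be its symmetrization. For $x\in X$, let $x'$ be a nearest point of $X'$. Set $U=\operatorname{span}X$.
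> 2. Repeat $\lceil\log_2(20d)\rceil$ times, stopping early if $U=\{0\}$:
>    - (a) Set $m=\dim U$ and $j=J$. Take the initial design of Lemma 3.
>    - (b) If $k>\sqrt d$ and $m\ge\ell^4$, then while $\tau_{j-1}\le\Delta\min\{k,d\}/(2d)$: decrease $j$ by one and replace the design using Lemma 5.
>    - (c) Trim the design to a subspace $V$ using Lemma 3. Estimate $v_j^\top(x-x')$ to accuracy $ar$ for every $x\in X$.
>    - (d) Replace $U$ by $U\cap V^\perp$.
> 3. For each $x$, output the sum of its estimates.

**Proposition 1.** Under (1), $\log|X'|\le k/2$. With probability at least $4/5$, Algorithm 1 finishes within $\widetilde O(\Gamma(d,k)\Delta^{-q})$ pulls and estimates $\theta^\top(x-x')$ to accuracy $\Delta$ for all $x\in X$.

Recursing on $X'$ and applying phased elimination gives the main upper bound.

**Theorem 2.** Suppose Assumption 1 holds.

(i) For any $\Delta,\delta\in(0,1)$, the means of all arms in any given subset of $\mathcal A$ can be estimated simultaneously to accuracy $\Delta$, with probability $1-\delta$, using $\widetilde O(\Gamma(d,\log n)\Delta^{-q})\log(2/\delta)$ pulls from that subset.

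(ii) There is an algorithm with $R_T=\widetilde O\big(\Gamma(d,\log n)^{1/q}\,T^{1/p}\big)$.

### 3.3 Proof Sketch

We state the remaining lemmas here and prove them in Appendix B.2.

**Part I: Encoding Gaussian vectors by arms.** In suitable coordinates, a Gaussian vector in any subspace can be represented as the mean of a random arm. The arm reveals only $\rho$ nats per dimension about that vector.

**Lemma 2.** There are coordinates on $\operatorname{span}X$ in which $\mathbb E\max_{x\in X}x^\top G\le d\ell^7$ and the following holds. For every nonzero subspace $W$, there are distributions $Q_W(\cdot\mid y)$ on $X$ indexed by $y\in W$, a vector $y_0$, and a 1-Lipschitz map $\varphi:W\to W$ such that:

1. $Q_W(\cdot\mid y)$ has mean $y_0+\varphi(y)$, and $\mathbb E|\varphi(G)-G|^2\le14\beta$ for $G\sim\gamma_W$;
2. $Q_W(x\mid y)\ge e^{-4k}$, and some fixed distribution $P$ satisfies $\mathrm{KL}(Q_W(\cdot\mid y)\,\|\,P)\le\rho\dim W$ for all $y$.

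By item 2, drawing $x\sim Q_W(\cdot\mid\Phi(G))$ gives a probe for every $W\subseteq U$ and every measurable $\Phi:W\to W$. The information bound also controls the variance of estimation in most directions.

**Lemma 3.** (i) Every design on $W$ can be *trimmed*, by replacing each $A$ with $\Pi_VA$ for a subspace $V\subseteq W$ of codimension less than $m/8$, so that the following holds. For any $j\le J$, $a'\le a$ and finite set $\mathcal U$, an expected
$$\widetilde O\big(\rho\,(a')^{-2}\tau_j^{2-q}\big)\log(2|\mathcal U|/\delta)$$
pulls suffice to estimate $v_j^\top u$ within $a'|u|$ for all $u\in\mathcal U$, with probability $1-\delta$.

(ii) Without any pulls, one can construct an *initial design* with $|e_J|\le a$ on a subspace of $U$ of codimension less than $m/8$.

**Part II: Removing the bias by gradient ascent.** The bias of a design is essentially the gradient of the average of $h_j$ with respect to tilts of the sampling distribution. Since $h_j$ is fixed and bounded, the gradient must be small on average along a long gradient-ascent path. The next lemma turns one surrogate reward into a stochastic gradient step.

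**Lemma 4.** Take a probe, a depth $j$, and a linear map $A$ into $W$ with $\|A\|\le\tau_j/3$. Using one surrogate reward, one can generate a random probability measure $\nu'$ on $W$ with $|\log(d\nu'/d\gamma_W)|\le4k$ and
$$\mathbb E\,\mathrm{KL}(\nu'\|\gamma_W)\le3\ell\|A\|^2\rho m .$$
Moreover, for every bounded $H:W\to\mathbb R$,
$$\Big|\mathbb E\nu'(H)-\gamma_W(H)-\frac1{4\ell}\Big\langle\mathbb E[AG\,g_j(x)],\int yH(y)\,d\gamma_W(y)\Big\rangle\Big|\le2^{-\ell}\|H\|_\infty .$$

Computing the gradient for $h_j=g_j-\theta^\top x$ would require $\theta$. We substitute the reading of the previous design at depth $j+1$. The resulting errors add across depths, with almost no amplification.

**Lemma 5.** Let $1\le j<J$, and take a design on $W$ with bias $e$ at depth $j+1$. Using $\widetilde O(\tau_j^{4-q}\rho a^{-4})$ pulls in expectation, one can construct a design on a subspace $W'\subseteq W$ whose bias $e'$ at depth $j$ satisfies
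$$\mathbb E|e'|^2\le(1+5/\ell)(|e|^2+a^2),\qquad \mathbb E[\dim W-\dim W']\le 64m/\ell^2+\ell^2 .$$

**Part III: Counting pulls.** Let $\sqrt d<k\le d$ and ignore logarithms. Lemma 5 costs $\tau^{4-q}d^3/(k\Delta^4)$ pulls at accuracy $\tau$, and $\tau$ runs from $\Delta/\sqrt d$ to $\Delta k/d$. The two endpoints cost at most $d^{(q+1)/2}\Delta^{-q}$ and $d^{q-1}k^{3-q}\Delta^{-q}$. The larger of these is $\Gamma(d,k)\Delta^{-q}$. They cross at $q=3$, that is, at moment $p=3/2$.

## 4 Conclusion

We determined the minimax regret of heavy-tailed linear bandits with fixed reward distributions, up to logarithmic factors, for arbitrary action sets and for $n\ge d^C$ arms.

Our algorithm manipulates high-dimensional measures and transport maps, and whether the same regret is achievable in polynomial time remains open. We have not optimized the logarithmic factors. Finally, the upper bound relies on the bias being a fixed function of the arm. It does not cover reward distributions or action sets that change over time.

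## A Notation Table and Additional Related Works

### A.1 Notation Table

| Notation | Description |
|---|---|
| $p,\ q$ | $1+\epsilon$ and its conjugate exponent |
| $k$ | bound on the logarithm of the number of arms |
| $\ell,\ \beta$ | logarithmic parameter and $\ell^{-6}$ |
| $\rho$ | information per dimension allowed in a probe |
| $r,\ a$ | covering radius and Euclidean accuracy |
| $g_j,\ h_j$ | mean and error of the surrogate reward at depth $j$ |
| $v_j,\ e_j$ | reading and bias of a design at depth $j$ |

### A.2 Additional Related Works

**Heavy-tailed linear models.** Huang et al. (2023) give bounds that adapt to per-round moments, and Tani and Futami (2026) also allow adversarial corruption. Under a uniform moment bound, their guarantees do not improve on the dimension dependence in Table 1. Zhong et al. (2021) treat symmetric noise without moment assumptions. Tajdini et al. (2026) study linear regression with infinite variance.

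**Techniques.** Our proofs borrow several ideas.

- Lemma 1 uses randomized multilevel estimation (Rhee and Glynn, 2015).
- Lemma 2 adds an entropy term to the argument behind the $\ell$-position of a convex body (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989).
- Lemma 3 estimates each linear functional separately with a robust mean, following Camilleri et al. (2021).
- The signed averaging in Lemma 4 comes from the proof of Pisier's $K$-convexity inequality.
- Evolving a measure by small random tilts is in the spirit of stochastic localization (Eldan, 2013).
- Nearly orthogonal arms appear in the lower bounds of Du et al. (2020) and Lattimore et al. (2020). Hiding a mean in a rare event is the device used by Bubeck et al. (2013).

## B Proofs for Section 3

Facts 1–4 are stated in Appendix C.

### B.1 Proof for the Lower Bound

Let $d$ and a constant $C_1$ be sufficiently large. For every integer $k$ with $C_1\log d\le k\le d/64$, we construct $n_0=\lfloor e^k\rfloor$ arms on which
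$$R_T\ge c\min\big\{T,\ \sqrt d\,L^{2/q-1}k^{1/q}\,T^{1/p}\big\},\qquad L:=\max\Big\{\frac{8k}{\sqrt d},\ \sqrt{8(q+1)\log d}\Big\}.\tag{2}$$
Since $0\le1-2/q\le1$, the coefficient of $T^{1/p}$ is at least
$$c\Big[k\,d^{q/2}\max\{1,k/\sqrt d\}^{2-q}\Big]^{1/q}\Big/\sqrt{\log d}.$$
Theorem 1 follows by taking $k=\lfloor\min\{\log n,d/64\}\rfloor$ if $q\le3$, and $k=\lfloor\min\{\log n,\sqrt d\}\rfloor$ if $q>3$.

Note that $1\le L\le\sqrt d/8$. Put $D=\lceil40d^q\rceil+1$.

**Part I: The action set.** Draw $z_1,\dots,z_{n_0}$ independently from $\gamma=N(0,I_d)$, and let the arms be $z_i/(2\sqrt d)$. To a sequence of arms $x_{(1)},\dots,x_{(i)}$ associate the matrix
$$B=I-\Big(I+L^{-2}\sum_{l\le i}x_{(l)}x_{(l)}^\top\Big)^{-1},\qquad 0\preceq B\preceq I.\tag{3}$$
With positive probability, the following three properties hold together.

- **(P1)** $d/2\le|z_i|^2\le4d$ for all $i$.
- **(P2)** For every sequence of at most $D$ arms with $\operatorname{tr}B\le k$, at most $2D$ arms $x$ satisfy $x^\top Bx>4k/d$.
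- **(P3)** The empirical measure $\hat\gamma$ of the $z_i$ satisfies $|\hat\gamma(S)-\gamma(S)|\le e^{-k/3}$ for every set $S$ defined by at most $D+2$ simultaneous quadratic inequalities.

Property (P1) fails with probability at most $2n_0e^{-d/16}$, by chi-square tail bounds.

For (P2), fix the index sequence and condition on its vectors. Any other $z_i$ satisfies $\mathbb Ee^{z_i^\top Bz_i/4}\le e^{\operatorname{tr}B/2}$, so $\mathbb P(z_i^\top Bz_i>16k)\le e^{-3k}$. Hence $D$ other indices exceed this threshold with probability at most $n_0^De^{-3kD}$. A union bound over at most $2n_0^D$ sequences gives failure probability at most $2e^{-kD}$.

For (P3), Fact 4 bounds the expected maximal deviation by $C\sqrt{Dd^2\log D/n_0}$. This is at most $e^{-k/3}/10$ when $C_1$ is large, and Markov's inequality applies.

Fix vectors satisfying (P1)–(P3). All arms then lie in the unit ball.

**Part II: The rewards.** Let
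$$\Delta=\min\Big\{\frac18,\ \frac{\sqrt d}{4L}\Big(\frac{kL^2}{1000\,T}\Big)^{1/q}\Big\},\qquad s=\frac{\Delta L}{2\sqrt d},\qquad \pi_1=(8s)^q,\qquad\pi_2=(4\Delta)^q.$$
Draw $w\sim\hat\gamma$ and set $\theta=\Delta w/(2\sqrt d)$. An arm with mean $u=\theta^\top x\in[-\Delta,\Delta]$ returns
$$Y=\begin{cases}\big(u\mathbf 1\{|u|\le s\}+s\zeta\big)/\pi_1&\text{with probability }\pi_1\quad\text{(type 1)},\\ u\mathbf 1\{|u|>s\}/\pi_2&\text{with probability }\pi_2\quad\text{(type 2)},\\ 0&\text{otherwise},\end{cases}$$
where $\zeta\sim N(0,1)$. Here $\pi_1\le\pi_2\le1/4$. We have $\mathbb EY=u$ and
$$\|Y\|_p\le2s\pi_1^{-1/q}+\Delta\pi_2^{-1/q}=1/2,$$
so Assumption 1 holds.

Call $x$ a *hit* if $|x^\top w|>L$, or equivalently $|u|>s$. The best arm has mean at least $\Delta/8$, while an arm that is not a hit has mean at most $s\le\Delta/16$. Let $t_*$ be an independent uniformly random round. To prove (2), it suffices to show that $x_{t_*}$ is a hit with probability at most $1/5$.

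The types can be drawn in advance, independently of $w$ and of the learner. Call a round *watched* if it has type 1 or 2, or equals $t_*$. We have
$$T\pi_1\le kL^2/1000,\qquad T\pi_2=T\pi_1(\sqrt d/L)^q\le d^q.$$
By Markov's inequality, with probability at least $0.9$ there are $n_1\le kL^2/50$ rounds of type 1 and at most $D$ watched rounds. Condition on such types, on $t_*$, and on the learner's internal randomness.

Consider an *ideal experiment*, defined for every $w\in\mathbb R^d$. The $i$-th round of type 1 returns $(s/\pi_1)o_i$, where
$$o_i=x_{(i)}^\top w/L+\zeta_i$$
and $x_{(i)}$ is the arm pulled in that round. All other rounds return zero. The real and ideal runs agree until a hit is pulled in a watched round.

Let $\mathcal E$ be the event that no hit is pulled in a watched round of the ideal run. It remains to show that $\mathbb P_{w\sim\hat\gamma}(\mathcal E)\ge0.9$.

**Part III: A Gaussian prior.** First let $w\sim\gamma$. After $i$ observations the posterior is $N(\mu_i,I-B_i)$, with $B_i$ as in (3). The matrices $B_i$ increase in $i$, each $B_i$ is determined by $o_1,\dots,o_{i-1}$, and $\operatorname{tr}B_i\le n_1/L^2\le k$.

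For each arm $x$, the process $x^\top\mu_i$ is a martingale with conditionally Gaussian increments and accumulated variance $x^\top B_ix$. Call $x$ *light at time $i$* if $x^\top B_ix\le4k/d$. The exponential maximal inequality and a union bound give
$$\mathbb P\big(\exists\,x,i:\ x\text{ is light at time }i,\ |x^\top\mu_i|>L/2\big)\le2n_0e^{-L^2d/(32k)}\le2e^{-k}.$$

At time $i$, *inspect* each arm that is light at time $i$ and satisfies one of two conditions:

- it is pulled in a watched round preceded by exactly $i$ observations;
- it is not light at time $i+1$ (for $i<n_1$).

These arms are determined by $o_1,\dots,o_i$. By (P2), there are at most $3D$ inspections in total. Since all arms are light at time $0$, every arm pulled in a watched round is inspected at some time.

If an arm inspected at time $i$ has $|x^\top\mu_i|\le L/2$, its conditional probability of being a hit is at most $2e^{-L^2/8}$. Therefore
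$$\mathbb P_{w\sim\gamma}(\mathcal E^c)\le2e^{-k}+6De^{-L^2/8}\le0.01.$$

**Part IV: Returning to the discrete prior.** Let $\mathsf M$ be the law of $o=(o_i)_{i\le n_1}$ under the Gaussian prior. Let $\mathcal L(o,w)$ be the density, with respect to $\mathsf M$, of the law of $o$ given $w$. For fixed $o$, the function $\log\mathcal L(o,\cdot)$ is quadratic.

Under the Gaussian prior, $\mathbb E\log\mathcal L=I(w;o)\le n_1/(2L^2)\le k/100$. The negative part of $\log\mathcal L$ has expectation at most $1$. By Markov's inequality,
$$\mathbb P_{w\sim\gamma}(\mathcal L>e^{k/4})\le0.04+4/k\le0.05.$$
For either prior $\lambda\in\{\gamma,\hat\gamma\}$,
$$\mathbb P_{w\sim\lambda}(\mathcal E,\ \mathcal L\le e^{k/4})=\mathbb E_{o\sim\mathsf M}\int_0^{e^{k/4}}\lambda\big\{w:\ b<\mathcal L(o,w)\le e^{k/4},\ (o,w)\in\mathcal E\big\}\,db.$$
The set inside the integral is defined by at most $D+2$ quadratic inequalities. By (P3), the two probabilities differ by at most $e^{k/4-k/3}$. Hence
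$$\mathbb P_{w\sim\hat\gamma}(\mathcal E)\ge0.94-e^{-k/12}\ge0.9.\qquad∎$$

### B.2 Proof for Theorem 2

By the choice of $C_0$, the parameter $\ell$ exceeds any constant needed below.

#### Part I: Surrogate rewards, encoding and trimming

**Proof of Lemma 1.** Put $\hat Y_0=0$. For $1\le i\le J$, let $\hat Y_i$ be the median-of-means estimate from $\lceil CJ\tau_i^{-q}\rceil$ fresh pulls of $x$. By Fact 1, $|\hat Y_i-\theta^\top x|\le\tau_i$ except with probability $\tau_J/(4J)$. Let $F_i$ be $(\hat Y_i-\hat Y_{i-1})/(3\tau_i)$ clipped to $[-1,1]$.

If $\hat Y_1,\dots,\hat Y_j$ are all accurate, no clipping occurs and $\sum_{i\le j}3\tau_iF_i=\hat Y_j$. In any case this sum is within $4$ of $\theta^\top x$. So
$$g_j(x):=\sum_{i\le j}3\tau_i\,\mathbb EF_i$$
is within $\tau_j+\tau_J\le2\tau_j$ of $\theta^\top x$. By Assumption 1, it is a fixed function of $x$.

The procedure selects each $i\in\{1,\dots,j\}$ with probability $\tau_i^2$. It then sets $Z=3/\tau_i$, samples $F_i$, and draws a sign $\xi$ with mean $F_i$. With the remaining probability it returns $Z=0$ and a uniform sign. Then $\mathbb E[Z\xi]=g_j(x)$ and $\mathbb EZ^2=9j$. The expected cost is at most $CJ\sum_{i\le j}\tau_i^{2-q}\le CJ^2\tau_j^{2-q}$. ∎

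**Proof of Lemma 2.** Work in $\operatorname{span}X$, which has dimension at most $d$. Let $\|\cdot\|_K$ be the norm with unit ball $\operatorname{conv}X$, and let $\|z\|_*=\max_{x\in X}z^\top x$. Define
$$\Lambda(z)=\log\Big(\frac1{|X|}\sum_{x\in X}e^{z^\top x}\Big),\qquad\Lambda^*(y)=\max_{\|z\|_*\le2k}\{z^\top y-\Lambda(z)\}.$$
The function $\Lambda^*$ is convex, nonnegative, zero at the origin, and $2k$-Lipschitz for $\|\cdot\|_K$. The unique maximizer $z(y)$ is a subgradient at $y$, so
$$\mathcal D(y,y'):=\Lambda^*(y)-\Lambda^*(y')-z(y')^\top(y-y')\ge0.$$

If $\|y\|_K\le1/3$, then $0\le\Lambda^*(y)\le k-\frac23\|z(y)\|_*$, because $\Lambda(z)\ge\|z\|_*-k$. Thus $\|z(y)\|_*\le3k/2$ and the constraint is inactive. It follows that $P_y(x)\propto e^{z(y)^\top x}$ has mean $y$ and satisfies $P_y(x)\ge e^{-4k}$. For two such points, $\mathrm{KL}(P_y\|P_{y'})=\mathcal D(y,y')$.

Let $\Psi=\Lambda^*/k+\|\cdot\|_K/\beta$. Over invertible matrices $S$, minimize
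$$\mathbb E\Psi(SG)-d^{-1}\log|\det S|.$$
A minimizer exists because the objective diverges as $\|S\|\to\infty$ or $\det S\to0$. Change coordinates so that the minimizer is the identity.

*The width.* Comparing the identity with $I+tS$ as $t\downarrow0$ gives, for every matrix $S$,
$$\operatorname{tr}S\le d(2+1/\beta)\,\mathbb E\|SG\|_K.$$
Take $S=\mathbb E[x(G)G^\top]$, where $x(G)$ maximizes $x^\top G$ over $X$. Then $\operatorname{tr}S=\mathbb E\max_xx^\top G$, and Fact 2(a) gives $\mathbb E\|SG\|_K\le C\log(2d)$. Hence $\mathbb E\max_xx^\top G\le d\ell^7$.

*The distributions.* Fix $W$ and write $G^\perp=G-\Pi_WG$. Compare the identity with $I-t\Pi_W=(1-t)I+t(I-\Pi_W)$. Convexity of $\Psi$ and the limit $t\downarrow0$ give
$$\mathbb E[\Psi(G)-\Psi(G^\perp)]\le\dim W/d.$$
Applied to the whole space, this yields $\mathbb E\|G\|_K\le\beta$. By Jensen's inequality, $\mathbb E\|G^\perp\|_K\le\mathbb E\|G\|_K$. Since $\Pi_WG$ is centered and independent of $G^\perp$, we obtain
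$$\mathbb E\mathcal D(G,G^\perp)=\mathbb E[\Lambda^*(G)-\Lambda^*(G^\perp)]\le k\dim W/d=\beta\rho\dim W.$$

By Markov's inequality, with probability at least $1-7\beta$ we have $\|G\|_K\le1/3$, $\|G^\perp\|_K\le1/3$ and $\mathcal D(G,G^\perp)\le\rho\dim W$. So there is a value $y_0$ of $G^\perp$ with $\|y_0\|_K\le1/3$ for which the closed convex set
$$\mathcal S=\{y\in W:\ \|y_0+y\|_K\le1/3,\ \ \mathcal D(y_0+y,y_0)\le\rho\dim W\}$$
has $\gamma_W(\mathcal S)\ge1-7\beta$. Let $\varphi$ be the Euclidean projection onto $\mathcal S$. Set $Q_W(\cdot\mid y)=P_{y_0+\varphi(y)}$ and $P=P_{y_0}$.

It remains to bound $\gamma_W(f^2)$ for $f=\operatorname{dist}(\cdot,\mathcal S)$. We have $|\nabla f|\le\mathbf 1_{\mathcal S^c}$ almost everywhere. Fact 3(a) gives $\operatorname{Var}f\le7\beta$, and Cauchy–Schwarz gives $\gamma_W(f)^2\le7\beta\,\gamma_W(f^2)$. Therefore $\gamma_W(f^2)\le14\beta$. ∎

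**Proof of Lemma 3.** (i) For each probe let $\psi(x)=\mathbb E[G\mid x]$. By Fact 3(b), $\mathbb E|\psi(x)|^2\le2I(G;x)\le2\rho m$. The second-moment matrix of $A\psi(x)$, averaged over the design, therefore has trace at most $8\rho m$. Fewer than $m/8$ of its eigenvalues exceed $64\rho$. Let $V$ be spanned by the other eigenvectors. After trimming,
$$\mathbb E\big(u^\top A\psi(x)\big)^2\le64\rho|u|^2\quad\text{for all }u.\tag{4}$$

Draw a pair from the design, an arm $x$ from its probe, and a surrogate reward $(Z,\xi)$ at depth $j$. The variable $u^\top A\psi(x)\,Z\xi$ has mean $v_j^\top u$. Since $Z$ is independent of the pair and of $x$, its second moment is at most $576j\rho|u|^2$. Apply Catoni's estimator (Fact 1) for each $u\in\mathcal U$ on the same draws, and take a union bound. Lemma 1 gives the number of pulls.

(ii) Use the single probe with $G\sim\gamma_U$ and $x\sim Q_U(\cdot\mid G)$. Let $M=\mathbb E[G\varphi(G)^\top]$, so that $\mathbb E[G\,\theta^\top x]=M\Pi_U\theta$. Bessel's inequality gives $\|M-I\|_F^2\le14\beta$, so $A=M^{-1}$ has norm at most $2$. After trimming, $e_J=\mathbb E[A\psi(x)h_J(x)]$. By (4), $|e_J|\le8\sqrt\rho\cdot2\tau_J\le a$. ∎

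#### Part II: Removing the bias

**Proof of Lemma 4.** Bernstein's inequality gives $|P'(0)|\le2\ell\max_{[-1/2,1/2]}|P|$ for polynomials $P$ of degree at most $\ell$. By finite-dimensional duality, $P\mapsto P'(0)/(2\ell)$ is a convex combination of signed point evaluations. So there is a finitely supported random pair $(\lambda,\sigma)\in[-\frac12,\frac12]\times\{\pm1\}$ with
$$\mathbb E[\sigma\lambda^i]=\frac{\mathbf 1\{i=1\}}{2\ell}\qquad(0\le i\le\ell).\tag{5}$$

Draw $(G,x)$ from the probe, a surrogate reward $(Z,\xi)$ at $x$, and an independent pair $(\lambda,\sigma)$. With independent $G_1,G_2\sim\gamma_W$, define
$$G''=ZAG+(I-Z^2AA^\top)^{1/2}G_1,\qquad G'=\lambda G''+\sqrt{1-\lambda^2}\,G_2.$$
This is well defined because $\|ZA\|\le1$. Given $(Z,\lambda,\sigma)$, each of the two vectors has law $\gamma_W$.

If $\sigma\xi=1$, let $\nu'$ be the conditional law of $G'$ given $(x,Z,\lambda)$. Otherwise let $\nu'=\gamma_W$. The density bound follows from Bayes' rule and $\mathbb P(x\mid G)\in[e^{-4k},1]$.

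Apply Fact 3(c) to the conditional law of $G$ given $x$, with the matrix $\lambda ZA$. Since divergences are nonnegative, we may drop the indicator of $\sigma\xi=1$ and obtain
$$\mathbb E\,\mathrm{KL}(\nu'\|\gamma_W)\le\mathbb E[\lambda^2Z^2]\,\|A\|^2\,I(G;x)\le3\ell\|A\|^2\rho m.$$

Finally, write $\bar H=H-\gamma_W(H)=\sum_{i\ge1}H_i$ in its Hermite expansion. Given $(x,Z,\lambda,\sigma)$, the sign $\xi$ is independent of $G'$. Together with $\mathbb E\bar H(G')=0$ and Fact 3(d), this gives
$$\mathbb E\nu'(H)-\gamma_W(H)=\mathbb E\Big[\frac{1+\sigma\xi}2\,\bar H(G')\Big]=\frac12\sum_{i\ge1}\mathbb E[\sigma\lambda^i]\ \mathbb E[\xi H_i(G'')].$$
For $i=1$, we have $H_1(y)=\langle y,\int y'H(y')\,d\gamma_W(y')\rangle$ and $\mathbb E[\xi G'']=\mathbb E[AG\,g_j(x)]$, which yields the main term. The terms $2\le i\le\ell$ vanish by (5). Each remaining term is at most $2^{-i}\|H\|_\infty$ in absolute value. ∎

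**Proof of Lemma 5.** Assume $W\ne\{0\}$, since otherwise there is nothing to prove. Write $\gamma=\gamma_W$, let $G\sim\gamma$, and take $Q=Q_W$ and $\varphi$ from Lemma 2. Set
$$\kappa=\frac{a^2}{\tau_j\rho\,\ell^{11}},\qquad N=\Big\lceil\frac{12\tau_j}{\kappa a^2}\Big\rceil.$$
Since $j<J$, we have $\tau_j\sqrt\rho>a/16$. With $a\le1$, this gives $N\kappa\le13\tau_j/a^2$. In particular, $N$ is bounded by a fixed polynomial in $\ell$ and $dk/\Delta$. Consequently,
$$32\ell\kappa\le\tau_{j+1}/3,\qquad N\kappa^2\rho\,\ell^4\le\beta/2,\qquad4kN^22^{-\ell}\le\beta/2.\tag{6}$$

*The process.* We construct measures $\nu_0=\gamma,\nu_1,\dots,\nu_N$ on $W$. Given $\nu_i$, let $f_i=d\nu_i/d\gamma$, and let $\Phi_i$ transport $\gamma$ to $\nu_i$ as in Fact 3(b). Let $\mathcal P_i$ be the probe $x\sim Q(\cdot\mid\Phi_i(G))$, and put
$$M_i=\mathbb E\big[G\,\varphi(\Phi_i(G))^\top\big],\qquad l_i=\mathbb E\big[G\log f_i(\Phi_i(G))\big].$$
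Take the span of the left singular vectors of $M_i-I$ with singular value at most $1/\ell$, and intersect it with $l_i^\perp$. Let $\Pi_i$ project onto the result. Then
$$\|\Pi_iM_i\|\le1+1/\ell,\qquad\Pi_il_i=0,\qquad\operatorname{rank}(I-\Pi_i)\le\ell^2\|M_i-I\|_F^2+1.\tag{7}$$

Toss a fair coin and apply Lemma 4 in one of two ways:

- On heads, use the probe $\mathcal P_i$, depth $j$, and the map $8\ell\kappa\,\Pi_i$.
- On tails, draw a pair $(\mathcal P,A)$ from the given design. Use the probe $\mathcal P$, depth $j+1$, and the map $-8\ell\kappa\,\Pi_iM_iA$.

Both maps have norm at most $32\ell\kappa$, so the lemma applies by (6). Let $\nu_{i+1}$ be the image of the resulting $\nu'$ under $\Phi_i$. By induction, $|\log f_i|\le4ki$. All of these objects depend only on $X$ and on finitely many discrete outcomes observed by the learner. None requires knowledge of $\theta$.

*The drift.* Let $H(y)=\sum_xQ(x\mid y)h_j(x)$. This function does not depend on $i$, and $|H|\le2\tau_j$. Put $b_i=\mathbb E[G\,H(\Phi_i(G))]$. Under $\mathcal P_i$,
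$$\mathbb E[G\,g_j(x)]=M_i\Pi_W\theta+b_i.\tag{8}$$
The given design has reading $\Pi_W\theta+e$, so the terms containing $\theta$ cancel between heads and tails. Write $\mathbb E_i$ for expectation given the past. For every bounded $F$ determined by the past, Lemma 4 gives
$$\Big|\mathbb E_i\nu_{i+1}(F)-\nu_i(F)-\kappa\big\langle\Pi_i(b_i-M_ie),\ \mathbb E[G\,F(\Phi_i(G))]\big\rangle\Big|\le2^{-\ell}\|F\|_\infty.\tag{9}$$

*The average gradient is small.* Take $F=H$ in (9). By (7),
$$\langle\Pi_i(b_i-M_ie),b_i\rangle\ge\tfrac12|\Pi_ib_i|^2-\tfrac12(1+1/\ell)^2|e|^2.$$
Sum over $i$, using $\nu_N(H)-\nu_0(H)\le4\tau_j$ and $N2^{-\ell}\le1$. This gives
$$\frac1N\sum_{i<N}\mathbb E|\Pi_ib_i|^2\le(1+1/\ell)^2|e|^2+\frac{12\tau_j}{N\kappa}\le(1+1/\ell)^2|e|^2+a^2.\tag{10}$$

*The measures stay close to Gaussian.* We have the identity
$$\mathrm{KL}(\nu_{i+1}\|\gamma)-\mathrm{KL}(\nu_i\|\gamma)=\mathrm{KL}(\nu_{i+1}\|\nu_i)+\big[\nu_{i+1}(\log f_i)-\nu_i(\log f_i)\big].$$
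By data processing and Lemma 4, the first term on the right has conditional expectation at most $3\ell(32\ell\kappa)^2\rho m\le\ell^4\kappa^2\rho m$. For the bracket, apply (9) with $F=\log f_i$. The inner product vanishes because $\Pi_il_i=0$, leaving at most $4kN2^{-\ell}$.

Summing and using (6), we get $\mathbb E\,\mathrm{KL}(\nu_i\|\gamma)\le\beta m$ for all $i\le N$. Bessel's inequality, Lemma 2 and Fact 3(b) then give
$$\mathbb E\|M_i-I\|_F^2\le\mathbb E|\varphi(\Phi_i(G))-G|^2\le4\,\mathbb E\,\mathrm{KL}(\nu_i\|\gamma)+28\beta\le32\beta m.\tag{11}$$

*The new design.* Let $\bar M=N^{-1}\sum_{i<N}\Pi_iM_i$. In the decomposition $\Pi_iM_i-I=\Pi_i(M_i-I)-(I-\Pi_i)$, the two terms have orthogonal ranges. By (7), (11) and convexity,
$$\mathbb E\|\bar M-I\|_F^2\le64\ell^2\beta m+1.$$
Let $W_0$ be the span of the left singular vectors of $\bar M-I$ with singular value at most $1/\ell$. Its expected codimension in $W$ is at most $\ell^2(64\ell^2\beta m+1)=64m/\ell^2+\ell^2$.

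For $u\in W_0$ we have $|\bar M^\top u|\ge(1-1/\ell)|u|$, so $W'=\bar M^\top W_0$ has the same dimension as $W_0$. Let $S^\top$ be the map that projects onto $W'$ and then inverts $\bar M^\top|_{W_0}$. Then $S$ maps into $W'$, with
$$S\bar M=\Pi_{W'},\qquad\|S\|\le(1-1/\ell)^{-1}\le2.$$

Output the design $\{(\mathcal P_i,S\Pi_i)\}_{i<N}$. By (8), its reading at depth $j$ is
$$\Pi_{W'}\theta+S\cdot\frac1N\sum_{i<N}\Pi_ib_i.$$
By convexity and (10), $\mathbb E|e'|^2\le(1+5/\ell)(|e|^2+a^2)$. The process uses $N=\widetilde O(\tau_j^2\rho a^{-4})$ surrogate rewards, each costing $\widetilde O(\tau_j^{2-q})$ pulls in expectation. ∎

#### Part III: Estimation and regret

**Proof of Proposition 1.** By Lemma 2 and Fact 2(b), the $r$-separated subset has logarithmic size at most $Ck/\ell^2\le k/4$. Since $k\ge4$, we get $|X'|\le2e^{k/4}\le e^{k/2}$. By maximality, $|x-x'|\le r$.

*Dimensions.* In each iteration, steps (a) and (c) together lose fewer than $m/4$ dimensions. If step (b) runs, then $m\ge\ell^4$ and it makes at most $\ell$ calls to Lemma 5. These lose at most $64m/\ell+\ell^3\le m/4$ dimensions in expectation.

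So each iteration at least halves the expected dimension of $U$. At the end, $U=\{0\}$ except with probability $1/20$. In that case the subspaces $V$ form an orthogonal decomposition of $\operatorname{span}X$.

*Accuracy.* In step (c), apply Lemma 3 with $\delta=1/(20\ell)$ as follows.

- If $m\ge\ell^4$, take $\mathcal U=\{x-x':x\in X\}$ and $a'=a$.
- If $m<\ell^4$, take $\mathcal U$ to be an orthonormal basis of $V$ and $a'=a/\ell^2$. This estimates $v_j$ within $a$ in Euclidean norm.

Except with probability $1/20$, all estimates in step (c) are accurate to $ar$.

By Lemmas 3 and 5, the bias $e$ in step (c) satisfies
$$\mathbb E|e|^2\le(1+5/\ell)^\ell(\ell+1)a^2\le C\ell a^2.$$
On the two events above, every output has error at most $r\sum(|e|+a)$, where the sum runs over at most $\ell$ iterations. The sum has expectation at most $C\ell^{3/2}a\le\ell^2a/20$. Except with a further probability $1/20$, the error is at most $r\ell^2a=\Delta$.

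*Pulls.* We have $\rho a^{-2}=\widetilde O(d\Delta^{-2})$ and $\rho a^{-4}=\widetilde O(d^3k^{-1}\Delta^{-4})$. The expected cost of an iteration is as follows.

- If $m<\ell^4$, it is $\widetilde O(d\Delta^{-2}\tau_J^{2-q})=\widetilde O(d^{q/2}\Delta^{-q})$.
- If $m\ge\ell^4$ and $k\le\sqrt d$, it is $\widetilde O(kd^{q/2}\Delta^{-q})$.
- Otherwise, put $\bar k=\min\{k,d\}$, so that $k\le\ell\bar k$. Step (b) ends with $\tau_j$ of order $\Delta\bar k/d$. Step (c) then costs $\widetilde O(kd\Delta^{-2}\tau_j^{2-q})=\widetilde O(d^{q-1}\bar k^{3-q}\Delta^{-q})$. In step (b), the quantity $\tau^{4-q}$ is largest at an endpoint, so that step costs $\widetilde O\big((d^{q/2+1}/k+d^{q-1}\bar k^{3-q})\Delta^{-q}\big)$.

Each bound is $\widetilde O(\Gamma(d,k)\Delta^{-q})$. The total cost exceeds $20$ times the resulting bound on its expectation with probability at most $1/20$. The four failure probabilities sum to $1/5$. ∎

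**Proof of Theorem 2.** (i) Consider the norm whose unit ball is the closed symmetric convex hull of the given subset. By Assumption 1, $\theta$ has dual norm at most $1$. Take a $\Delta/2$-net of the subset in this norm, of size at most $(5/\Delta)^d$. It suffices to estimate the means on this net to accuracy $\Delta/2$.

Let $X_0$ be the symmetrization of the net, and put $k_0=\max\{4,\log|X_0|\}$ and $k_i=2^{-i}k_0$. Then
$$k_0\le\min\{6\log n,\ 4d\log(5/\Delta)\}.$$
Let $i_*$ be the first index with $k_{i_*}<4$, and set $\Delta'=\Delta/(2i_*+2)$.

For each $i<i_*$, apply Proposition 1 to $(X_i,k_i,\Delta')$ and put $X_{i+1}=X_i'$. The sets $X_i$ and the maps $x\mapsto x'$ are deterministic. We can therefore repeat each call $O(\log((i_*+1)/\delta))$ times, abort runs that exceed their budget, and take medians. Each stage then fails with probability at most $\delta/(i_*+1)$.

The last set has fewer than $e^4$ arms. Estimate their means directly by Fact 1, with the same accuracy and confidence. For $x\in X_0$, telescoping along $x,x',x'',\dots$ gives error at most $(i_*+1)\Delta'=\Delta/2$. The bound on the number of pulls follows from the properties of $\Gamma$ stated after Definition 1.

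(ii) Write $\Gamma=\Gamma(d,\log n)$. We may assume $T\ge\Gamma$, since otherwise $R_T\le2T$ suffices. Start with all arms active. In phase $i\ge1$, apply (i) to the active arms with accuracy $2^{-i}$ and $\delta=T^{-2}$. Retain the arms whose estimates are within $2\cdot2^{-i}$ of the largest estimate.

There are at most $T$ phases, so failures contribute at most $2$ to the regret. If no phase fails, an optimal arm is always retained, and every arm pulled in phase $i$ has gap at most $8\cdot2^{-i}$. Hence, for every $\Delta\in(0,1]$,
$$R_T\le2+8\Delta T+\sum_{i:\,2^{-i}\ge\Delta}\widetilde O\big(\Gamma\,2^{i(q-1)}\big)=\widetilde O\big(\Delta T+\Gamma\Delta^{1-q}\big).$$
Taking $\Delta=(\Gamma/T)^{1/q}$ completes the proof. ∎

## C Auxiliary Results

Throughout, $G$ is a standard Gaussian vector with law $\gamma$.

**Fact 1 (Robust means).** Let $\delta\in(0,1)$. For i.i.d. samples with $p$-th central moment at most $1$, median of means achieves accuracy $\tau\le1$ with probability $1-\delta$ from $C\tau^{-q}\log(2/\delta)$ samples (Bubeck et al., 2013). If the variance is at most a known $\sigma^2$, Catoni's estimator achieves accuracy $\tau>0$ with probability $1-\delta$ from $C(1+\sigma^2/\tau^2)\log(2/\delta)$ samples (Catoni, 2012).

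**Fact 2 (Convex geometry; see Pisier, 1989).**

(a) *Pisier's inequality.* Let $\|\cdot\|_K$ be a norm on $\mathbb R^d$, and let $F:\mathbb R^d\to\mathbb R^d$ be measurable with $\|F\|_K\le1$. Then $S=\mathbb E[F(G)G^\top]$ satisfies $\mathbb E\|SG\|_K\le C\log(2d)$.

(b) *Sudakov's inequality.* Every finite $r$-separated set $X$ satisfies $r\sqrt{\log|X|}\le C\,\mathbb E\max_{x\in X}x^\top G$.

**Fact 3 (Gaussian analysis; see Bakry et al., 2014).**

(a) *Poincaré inequality.* For Lipschitz $f$, $\operatorname{Var}f(G)\le\mathbb E|\nabla f(G)|^2$.

(b) *Transport inequality* (Brenier, 1991; Talagrand, 1996). If $\mathrm{KL}(\nu\|\gamma)<\infty$, there is a map $\Phi$ with $\Phi(G)\sim\nu$ and $\mathbb E|\Phi(G)-G|^2\le2\,\mathrm{KL}(\nu\|\gamma)$. In particular, the mean of $\nu$ has squared norm at most $2\,\mathrm{KL}(\nu\|\gamma)$.

(c) *Entropy contraction.* Let $Y\sim\nu$ be independent of $G$, and let $B$ be a possibly rectangular matrix with $\|B\|\le1$. The law of $BY+(I-BB^\top)^{1/2}G$ has divergence at most $\|B\|^2\,\mathrm{KL}(\nu\|\gamma)$ from the standard Gaussian. For multiples of the identity, this is entropy decay along the Ornstein–Uhlenbeck semigroup. The general case follows by first applying data processing to the channel with matrix $B/\|B\|$.

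(d) *Mehler's formula.* If $H=\sum_iH_i$ is the decomposition of $H\in L^2(\gamma)$ by Hermite degree and $|\lambda|<1$, then $\mathbb EH(\lambda y+\sqrt{1-\lambda^2}\,G)=\sum_i\lambda^iH_i(y)$ in $L^2(\gamma)$.

**Fact 4 (Uniform convergence).** The subsets of $\mathbb R^d$ defined by at most $M\ge2$ simultaneous quadratic inequalities form a class of VC dimension at most $CMd^2\log M$ (Blumer et al., 1989). Over a class of VC dimension $V$, the expected maximal deviation between a probability measure and the empirical measure of $n$ independent samples is at most $C\sqrt{V/n}$ (Vershynin, 2018).
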